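\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\mat}{\mathrm{mat}}
\newcommand{\ssv}{\mathrm{ssv}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\pol}{\mathrm{pol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{On Sum-of-Squares Certificates for Squared-Variable Formulations of Nonlinear Semidefinite Programs}
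\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constraint $C(x)\succeq0$ can be traded for the equation $C(x)=FF^\top$, or for $C(x)=F^2$ with $F$ symmetric. Ding and Wright compared these formulations through their second-order points and found the symmetric one less reliable. We compare them through global certificates: for polynomial data, when does the sum-of-squares hierarchy of each formulation terminate? Under standard regularity conditions, but without strict complementarity, we show that the answer is decided, up to a boundary case, by whether a certain quadratic form lies in a cone attached to the formulation. The symmetric formulation turns out to be the strongest of the three. Let $\beta$ be the amount by which the ranks in the strict complementarity condition fall short. The second-order sufficient condition guarantees termination for $\beta\le1$ in the original formulation and for $\beta\le2$ in both squared ones, and these bounds are sharp. For every $\beta\ge3$ there are problems on which the symmetric hierarchy terminates and the nonsymmetric one does not. We also give a squared-variable formulation of polynomial size whose hierarchy terminates under the second-order sufficient condition for every $\beta$, with no constraint qualification.
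\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f:\R^n\to\R$ and $C:\R^n\to\Sy^d$ be polynomial maps, and consider
\begin{equation}\label{nsdp}\tag{NSDP}
f^\star:=\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad C(x)\succeq0 .
\end{equation}
We assume that the feasible set $\Omega$ is nonempty and compact. Ding and Wright \cite{DW} study two ways of turning the constraint into an equation:
\begin{gather}
\min_{x\in\R^n,\;F\in\R^{d\times d}} f(x)\quad\text{s.t.}\quad C(x)=FF^\top,\label{ssv}\tag{SSV}\\
\min_{x\in\R^n,\;F\in\Sy^d} f(x)\quad\text{s.t.}\quad C(x)=F^2.\label{sym}\tag{SSV-Sym}
\end{gather}
They prove that \eqref{ssv} has the same second-order points and local minimizers as \eqref{nsdp}. By contrast, \eqref{sym} can acquire spurious ones where two nonzero eigenvalues of $F$ sum to zero.

Each formulation also has its own hierarchy of sum-of-squares (SOS) lower bounds on $f^\star$. For \eqref{nsdp} it is the matrix hierarchy of \cite{HL,SH}, and for the other two it is Lasserre's hierarchy \cite{Las} for equality constraints. We say that a hierarchy \emph{terminates} if one of its bounds equals $f^\star$. We ask whether squaring the variables affects termination, and whether it matters that $F$ is symmetric.

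The answer involves the failure of strict complementarity, a case that \cite{DW} takes care to allow. For a minimizer $\bar x$ with multiplier $\Lambda$, define the \emph{defect}
\[
\beta:=d-\rank C(\bar x)-\rank\Lambda,\qquad\text{and let}\quad k:=d-\rank C(\bar x).
\]
We write ``2SC'' for the second-order sufficient condition over the critical cone. Under 2SC and transversality, the second-order behavior at $\bar x$ is summarized by a quadratic form $\bar q$ on $\Sy^\beta$, the \emph{reduced form}, which is positive at every nonzero positive semidefinite (PSD) matrix. These notions are defined in Section~\ref{sec:slack}.

\paragraph{Main result} Suppose that transversality and 2SC hold at all global minimizers, and make the usual archimedean assumption for \eqref{nsdp}. Theorem~\ref{th:main} shows the following.
\begin{quote}
Each formulation has a closed cone of quadratic forms, listed below. Its hierarchy terminates if $\bar q$ is in the interior of this cone at every global minimizer. It does not terminate if $\bar q$ is outside the cone at some global minimizer.
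\end{quote}
\begin{center}
\begin{tabular}{llc}
Formulation & Cone of forms $q$ on $\Sy^\beta$ & 2SC implies termination for\\ \hline
\eqref{nsdp} & $q(Y)\ge0$ for all $Y$ & $\beta\le1$\\
\eqref{ssv} & $q(GG^\top)$ is SOS in $G\in\R^{\beta\times k}$ & $\beta\le2$\\
\eqref{sym} & $q(G^2)$ is SOS in $G\in\Sy^\beta$ & $\beta\le2$\\
\eqref{pol} & $q(Y)\ge0$ for all $Y\succeq0$ & all $\beta$
\end{tabular}
\end{center}
The cones increase down the table, and all the inclusions are strict when $\beta\ge3$ (Theorem~\ref{th:cones}). The symmetric formulation, which is the worse of the two for local methods, is therefore strictly the better one for global certificates. No condition on the eigenvalues of $F$ is involved. The guarantees in the last column are sharp, and they do not need transversality (Theorem~\ref{th:defect}).

\paragraph{A variant: slacks in polar form} The last row refers to a new formulation. Define symmetric polynomial matrices by the Faddeev--LeVerrier recursion
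\[
N_1:=C,\qquad N_{j+1}:=C\big(\tfrac1j\tr(N_j)\,I-N_j\big).
\]
Let $e_j$ denote the $j$th elementary symmetric function. If $C$ has eigenvalues $\lambda_i$, then by induction $N_j$ has eigenvalues $\lambda_i\,e_{j-1}((\lambda_l)_{l\ne i})$ and trace $j\,e_j(\lambda)$. Thus $C\succeq0$ implies $N_j\succeq0$, and \eqref{nsdp} is equivalent to
\begin{equation}\label{pol}\tag{SSV-Pol}
\min_{x\in\R^n,\;t_j\in\R,\;G_j\in\R^{d\times d}} f(x)\quad\text{s.t.}\quad N_j(x)=t_j^2G_jG_j^\top,\quad\|G_j\|^2=1,\quad j=1,\dots,d.
\end{equation}
There are $d^3+d$ slack variables. Substituting $t_j^2G_jG_j^\top$ for $N_j$ in the recursion gives equations of degree at most $\deg C+4$ that generate the same ideal.

\subsection{Related work}

\paragraph{Squared variables} Louren\c{c}o, Fukuda, and Fukushima \cite{LFF} use \eqref{sym} to derive second-order conditions for \eqref{nsdp} under transversality and strict complementarity. The correspondences in \cite{DW} dispense with both assumptions. For linear semidefinite programs, Ding \cite{Ding} relates the loss of strict complementarity to quartic or slower growth of the factored problem. These papers do not consider SOS certificates.

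\paragraph{Termination} For scalar constraints, Nie \cite{Nie} proves termination under linear independence, strict complementarity, and second-order sufficiency, and shows by examples that none of the three can simply be omitted. His proof rests on the local--global principles of Scheiderer \cite{Sch05} and Marshall \cite{Mar}. The closest result to ours is the matrix version of Huang and Nie \cite{HN}: the hierarchy of \eqref{nsdp} terminates under the archimedean assumption if transversality, strict complementarity, and 2SC hold at all global minimizers. This is the case $\beta=0$ of the first row of the table. A different route to termination is to append optimality conditions through polynomial expressions for the multiplier, whose existence is proved under a nondegeneracy assumption \cite{HNWX}.

We borrow two ideas from this literature. Lemma~\ref{lem:glue} is a version of the local--global principle. The use of lowest-order terms to rule out a certificate goes back at least to \cite{Sch00}.

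\paragraph{Copositivity} Parrilo \cite{Par} tests a quadratic form for nonnegativity on the orthant by substituting squares for the variables, and shows that the test accepts exactly the sums of a PSD and a nonnegative matrix. By Diananda's theorem \cite{Dia}, it is exact in up to four variables. Nishijima and Nakata \cite{NN} extend Parrilo's hierarchy to symmetric cones by substituting Jordan squares, and the cone in the third row of the table is the lowest level of their hierarchy. Lemma~\ref{lem:gen} is an analog of Parrilo's description for the second row, proved by the group averaging of \cite{GP}.

\subsection{Notation}

We write $\Sy^d$ for the symmetric $d\times d$ matrices, $\ip{A}{B}=\tr(A^\top B)$ for the inner product, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $A^\dagger$ for the pseudoinverse. An element of a ring is SOS if it is a finite sum of squares in that ring. The SOS forms of degree $2m$ in variables $y$ make up a closed convex cone with $\|y\|^{2m}$ in its interior.

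\subsection{Outline}

Section~\ref{sec:direct} compares the four cones. Section~\ref{sec:slack} proves that they govern termination and derives the sharp bounds on the defect. Appendix~\ref{app} proves the local--global lemma.

\section{Direct substitution}\label{sec:direct}

We begin with the problem of minimizing a form $h(X)$ over $X\succeq0$, into which $X=FF^\top$ or $X=F^2$ can be substituted directly. The top-degree part of an SOS polynomial is SOS. So the best SOS lower bound is $0$ if the substituted form is SOS, and $-\infty$ otherwise. Quadratic $h$ leads to the following cones.

\begin{definition}[Four cones]\label{def:cones}
Let $k\ge\beta\ge0$. Among quadratic forms $q$ on $\Sy^\beta$, define
\begin{align*}
\cK_\mat&:=\{q: q(Y)\ge0\text{ for all }Y\in\Sy^\beta\},&
\cK_\ssv&:=\{q: q(GG^\top)\text{ is SOS in }G\in\R^{\beta\times k}\},\\
\cK_\sym&:=\{q: q(G^2)\text{ is SOS in }G\in\Sy^\beta\},&
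\cK_\pol&:=\{q: q(Y)\ge0\text{ for all }Y\succeq0\}.
\end{align*}
\end{definition}

These are closed convex cones, and
\begin{equation}\label{eq:chain}
\cK_\mat\subseteq\cK_\ssv\subseteq\cK_\sym\subseteq\cK_\pol .
\end{equation}
For the middle inclusion, take $G=[G'\;0]$ with $G'$ symmetric. The form $\|Y\|^2$ is interior to each cone. All four are invariant under the congruence $q(Y)\mapsto q(TYT^\top)$ when $T$ is orthogonal. The cones $\cK_\ssv$ and $\cK_\pol$ are invariant for every invertible $T$.

We prove three technical results and then determine when the inclusions are strict.

\begin{lemma}\label{lem:gen}
For $k\ge\beta\ge1$, the cone $\cK_\ssv$ consists of the finite sums of the forms
\begin{equation}\label{eq:gen}
\ip{A}{Y}^2,\qquad \tr(AYAY)-\tfrac1k\ip{A}{Y}^2,\qquad \tr(K^\top YKY),
\end{equation}
with $A$ symmetric and $K$ skew-symmetric.
\end{lemma}

\begin{proof}
At $Y=GG^\top$, the second form is the squared norm of the traceless part of $G^\top AG$, and the third is $\|G^\top KG\|^2$. So all three belong to $\cK_\ssv$.

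Conversely, let $E_1,\dots,E_{n_1}$ and $E_1',\dots,E_{n_2}'$ be orthonormal bases of the traceless symmetric and of the skew-symmetric $k\times k$ matrices. Any quadratic form in $G$ can be written
\[
s(G)=\ip{A_0}{GG^\top}+\sum_i\ip{G^\top A_iG}{E_i}+\sum_j\ip{G^\top K_jG}{E_j'},
\]
with $A_i$ symmetric and $K_j$ skew-symmetric. Under conjugation by the orthogonal group $O(k)$, the scalar, traceless symmetric, and skew-symmetric matrices form pairwise inequivalent, absolutely irreducible representations. (The last two are absent if $k=1$.) Schur orthogonality gives, with $Y=GG^\top$,
\[
\int_{O(k)}s(GQ)^2\,dQ=\ip{A_0}{Y}^2+\sum_i\frac{\tr(A_iYA_iY)-\frac1k\ip{A_i}{Y}^2}{n_1}+\sum_j\frac{\tr(K_j^\top YK_jY)}{n_2}.
\]
Now average an SOS decomposition of $q(GG^\top)$, whose value is unchanged by $G\mapsto GQ$.
\end{proof}

The next lemma shows that a scaled symmetric factor approximates a Cholesky factor. We write $L$ for a lower triangular matrix of variables and $D_\tau:=\diag(1,\tau,\dots,\tau^{\beta-1})$.

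\begin{lemma}\label{lem:chol}
Let $h$ be a form on $\Sy^\beta$. If $h(LL^\top)$ is interior to the SOS cone, then $h(D_\tau G^2D_\tau)$ is SOS in $G\in\Sy^\beta$ for all large $\tau$. If $h(LL^\top)$ is not SOS, then $h(D_\tau G^2D_\tau)$ fails to be SOS for all large $\tau$.
\end{lemma}

\begin{proof}
Let $L$ be the lower triangular part of $D_\tau G$. This is an invertible linear change of variables, and for $i<j$ the symmetry of $G$ gives $(D_\tau G)_{ij}=\tau^{i-j}L_{ji}$. Since $D_\tau G^2D_\tau=(D_\tau G)(D_\tau G)^\top$, the form $h(D_\tau G^2D_\tau)$, written in the variables $L$, converges to $h(LL^\top)$ as $\tau\to\infty$. Both hypotheses are open conditions.
\end{proof}

\begin{lemma}\label{lem:two}
Let $A_+=\diag(1,1,-1)$ and $A_-=\diag(-1,1,1)$, and define on $\Sy^3$
\[
q_\pm(Y):=2\tr(A_\pm YA_\pm Y)-\ip{A_\pm}{Y}^2 .
\]
Then $q_+(LL^\top)$ is SOS and $q_-(LL^\top)$ is not.
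\end{lemma}

\begin{proof}
Let the columns of $L$ be $v=(v_1,v_2,v_3)^\top$, $w=(0,w_2,w_3)^\top$, and $(0,0,c)^\top$. With $M=L^\top A_\pm L$,
\[
q_\pm(LL^\top)=2\|M\|^2-(\tr M)^2=(M_{11}-M_{22})^2+4M_{12}^2+M_{33}^2+\sum_{i=1}^2\big(4M_{i3}^2-2M_{ii}M_{33}\big).
\]
For $A_+$, the last sum equals $2c^2(\|v\|^2+\|w\|^2)$, which proves the first claim. For $A_-$, we get
\[
q_-(LL^\top)=a^2+4b^2+c^4+2c^2\big(v_1^2-v_2^2+v_3^2-w_2^2+w_3^2\big),
\]
where $a=-v_1^2+v_2^2+v_3^2-w_2^2-w_3^2$ and $b=v_2w_2+v_3w_3$. Suppose that this equals $\sum_j(s_j+c\,\ell_j+\gamma_jc^2)^2$, with $s_j$ quadratic and $\ell_j$ linear in $(v,w)$. Setting $c=0$ shows that each $s_j$ vanishes on the real set $\{a=b=0\}$. Hence so does $s:=2\sum_j\gamma_js_j$. Comparing coefficients of $c^2$ gives
\begin{equation}\label{eq:c2}
s+\sum_j\ell_j^2=2\big(v_1^2-v_2^2+v_3^2-w_2^2+w_3^2\big).
\end{equation}
The set $\{a=b=0\}$ is preserved by changing the sign of $v_1$, of $(w_2,w_3)$, or of $(v_2,w_2)$. Averaging over the group generated by these changes removes all cross terms of $s$. Its diagonal part
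\[
\alpha_1v_1^2+\alpha_2v_2^2+\alpha_3v_3^2+\alpha_4w_2^2+\alpha_5w_3^2
\]
therefore also vanishes on that set. The points $(v_1,v_2,v_3,w_2,w_3)=(1,1,0,0,0)$, $(1,0,1,0,0)$, and $(0,0,1,1,0)$ give $\alpha_1+\alpha_2=\alpha_1+\alpha_3=\alpha_3+\alpha_4=0$, so $\alpha_2+\alpha_4=0$. The coefficients of $v_2^2$ and $w_2^2$ thus have a nonnegative sum on the left of \eqref{eq:c2}. On the right their sum is $-4$, a contradiction.
\end{proof}

\begin{theorem}\label{th:cones}
Let $k\ge\beta$.
\begin{enumerate}
\item[(a)] If $\beta\le1$, the four cones coincide.
\item[(b)] If $\beta=2$, then $\cK_\mat\subsetneq\cK_\ssv=\cK_\sym=\cK_\pol$.
\item[(c)] If $\beta\ge3$, then $\cK_\mat\subsetneq\cK_\ssv\subsetneq\cK_\sym\subsetneq\cK_\pol$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is immediate. For $\beta\ge2$, the indefinite form $Y_{11}Y_{22}-Y_{12}^2$ is in $\cK_\ssv$ by the Cauchy--Binet formula, so the first inclusion is strict.

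\underline{\textbf{The case $\beta=2$.}} We have $\det Y\ge0$ exactly when $Y$ or $-Y$ is PSD. So any $q\in\cK_\pol$ is nonnegative wherever $\det Y\ge0$. Since $\det I>0$, the S-lemma \cite{PT} gives $\mu\ge0$ with $q-\mu\det\in\cK_\mat$. Hence $q\in\cK_\ssv$.

\underline{\textbf{The case $\beta\ge3$.}} As $\cK_\ssv$ and $\cK_\pol$ are invariant under all congruences, it suffices to show that $\cK_\sym$ is not. Let $Y'$ be the leading $3\times3$ block of $Y$, and put
\[
h_\pm(Y):=q_\pm(Y')+\epsilon(\tr Y)^2 .
\]
If $L'$ is the leading $3\times3$ block of $L$, then $h_\pm(LL^\top)=q_\pm(L'L'^\top)+\epsilon\|L\|^4$. By Lemma~\ref{lem:two}, for small $\epsilon>0$ the form $h_+(LL^\top)$ is interior to the SOS cone and $h_-(LL^\top)$ is not SOS. By Lemma~\ref{lem:chol}, for large $\tau$,
\[
h_+(D_\tau YD_\tau)\in\cK_\sym,\qquad h_-(D_\tau YD_\tau)\notin\cK_\sym .
\]
These two forms are congruent, because $h_+$ and $h_-$ differ by the exchange of indices $1$ and $3$.
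\end{proof}

In higher degree, the two substitutions already differ for $2\times2$ matrices.

\begin{exm}\label{ex:two}
On $\Sy^2$, let $h_0(X):=X_{22}^5+X_{12}^2(X_{11}-3X_{22})\det X$. For $L=\left[\begin{smallmatrix}a&0\\ b&c\end{smallmatrix}\right]$ and $r=b^2+c^2$,
\[
h_0(LL^\top)=r^5+a^4b^2c^2(a^2-3r)=r^3(b^2-c^2)^2+b^2c^2(r+a^2)(2r-a^2)^2,
\]
which is SOS. For $F=\left[\begin{smallmatrix}c&b\\ 0&1\end{smallmatrix}\right]$ we get $h_0(FF^\top)=1+b^2c^2(b^2+c^2-3)$. This is the Motzkin polynomial, which is not SOS \cite{Mot}. Fix $\epsilon>0$ so small that $h_1:=h_0+\epsilon(\tr X)^5$ still fails to be SOS under $X=FF^\top$, $F\in\R^{2\times2}$. Let $h(X):=h_1(D_\tau XD_\tau)$ with $\tau$ large. Then $h(FF^\top)$ is not SOS, while $h(F^2)$ is SOS in $F\in\Sy^2$ by Lemma~\ref{lem:chol}. For $\min_{X\succeq0}h(X)$, the symmetric substitution gives the exact bound $0$ and the nonsymmetric one gives $-\infty$.
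\end{exm}

\section{Slack-variable formulations}\label{sec:slack}

We now show that the cones of Section~\ref{sec:direct} control the general problem \eqref{nsdp}. The symbol $\bullet$ stands for any of $\mat$, $\ssv$, $\sym$, $\pol$.

\subsection{Termination and the second-order form}

\begin{definition}[Certificates]
Let $\cM_\mat$ be the set of polynomials $\sum_is_i^2+\sum_jv_j^\top Cv_j$ with $s_i\in\R[x]$ and $v_j\in\R[x]^d$. For the other three formulations, let $R_\bullet$ be the polynomial ring in all the variables modulo the ideal generated by the constraints, and let $\cM_\bullet$ be the set of polynomials in $x$ that equal some $\sum_is_i^2$ in $R_\bullet$. Let $f_{\bullet,m}$ be the supremum of all $\gamma$ for which $f-\gamma$ has such a representation with $s_i$ and $v_j$ of degree at most $m$. The hierarchy \emph{terminates} if $f_{\bullet,m}=f^\star$ for some $m$.
\end{definition}

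In practice one also bounds the degrees of the multipliers of the equations. This does not affect our results: the positive ones show that $f-f^\star\in\cM_\bullet$, and the negative ones allow multipliers of any degree.

Each $\cM_\bullet$ is closed under addition and under multiplication by squares, and its elements are nonnegative on $\Omega$. The identity $v^\top Cv=\|F^\top v\|^2$ gives $\cM_\mat\subseteq\cM_\ssv$. Taking $F$ symmetric, or $F=t_1G_1$, gives $\cM_\ssv\subseteq\cM_\sym\cap\cM_\pol$. The same reasoning shows that
\begin{equation}\label{eq:order}
f_{\mat,m-1}\le f_{\ssv,m}\le f_{\sym,m}\le f^\star .
\end{equation}
The archimedean assumption is
\begin{equation}\label{arch}\tag{A}
\rho-\|x\|^2\in\cM_\bullet\quad\text{for some }\rho>0 .
\end{equation}
It is a restriction only for $\bullet=\mat$. Indeed, $\Omega$ is the set where the principal minors of $C$ are nonnegative. By Schm\"udgen's theorem \cite{Schm}, a polynomial that is positive on this compact set is a sum of products of squares and principal minors. Each principal minor is SOS in $R_\ssv$ by the Cauchy--Binet formula.

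\begin{definition}[Second-order data]\label{def:2sc}
Let $\cL(x):=f(x)-\ip{\Lambda}{C(x)}$. A matrix $\Lambda\succeq0$ is a \emph{multiplier} at $\bar x\in\Omega$ if $\nabla\cL(\bar x)=0$ and $\Lambda C(\bar x)=0$. Let the columns of $V=[V_1\;V_2]\in\R^{d\times k}$ be an orthonormal basis of $\ker C(\bar x)$, where $V_1$ spans the range of $\Lambda$ and $V_2$ has $\beta$ columns. Put
\begin{gather*}
H[z]:=D^2\cL_{\bar x}[z,z]+2\tr\big(DC_{\bar x}[z]\,C(\bar x)^\dagger\,DC_{\bar x}[z]\,\Lambda\big),\\
\cD:=\{z\in\R^n: V^\top DC_{\bar x}[z]V_1=0\},\qquad \cY(z):=V_2^\top DC_{\bar x}[z]V_2 .
\end{gather*}
The pair $(\bar x,\Lambda)$ satisfies \emph{2SC} if $H[z]>0$ for all nonzero $z\in\cD$ with $\cY(z)\succeq0$. In that case the \emph{reduced form} on the subspace $\cY(\cD)$ is
\begin{equation}\label{eq:red}
\bar q(Y):=\min\{H[z]: z\in\cD,\ \cY(z)=Y\}.
\end{equation}
\emph{Transversality} holds at $\bar x$ if $z\mapsto V^\top DC_{\bar x}[z]V$ maps $\R^n$ onto $\Sy^k$.
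\end{definition}

Thus 2SC is the strict version of the condition called s2NC in \cite[Appendix C]{DW}. It makes $H$ positive definite on $\cD\cap\ker\cY$, so the minimizer in \eqref{eq:red} is unique and linear in $Y$. At a local minimizer where transversality holds, there is a unique multiplier \cite{Sha}, and $\cY(\cD)=\Sy^\beta$. The cones $\cK_\bullet$ are always taken with the values of $\beta$ and $k$ of the pair under discussion.

Our first technical result separates the small eigenvalues of $C(x)$ from the others. In the next two lemmas, $\Lambda$ is a multiplier at $\bar x=0$, and $\Lambda_1:=V_1^\top\Lambda V_1\succ0$.

\begin{lemma}\label{lem:normal}
Near $x=0$ there are an analytic orthogonal matrix $[U\;W]$ with $W(0)=V$, and analytic symmetric matrices $C_1\succ0$ and $Z$, such that $C=UC_1U^\top+WZW^\top$. With $W=[W_1\;W_2]$ and $Z=(Z_{ij})_{i,j=1,2}$ partitioned like $V$,
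\begin{align}
Z(x)&=V^\top DC_0[x]V+O(\|x\|^2),\label{eq:Z}\\
f(x)-f(0)&=\ip{\Lambda_1}{Z_{11}(x)}+\tfrac12H[x]+O(\|x\|^3).\label{eq:f}
\end{align}
\end{lemma}

\begin{proof}
The spectral projector $P(x)$ for the $k$ eigenvalues of $C(x)$ near zero is analytic. Set $W:=PV(V^\top PV)^{-1/2}$, construct $U$ from $I-P$ in the same way, and put $Z:=W^\top CW$ and $C_1:=U^\top CU$.

Let $\dot W$ be the linear term of $W$ and $\dot C:=DC_0[x]$. The matrix $V^\top\dot W$ is symmetric because $V^\top W$ is, and skew-symmetric because $W^\top W=I$. So it is zero. Multiplying the linear terms of $CW=WZ$ by $C(0)^\dagger$ now gives $\dot W=-C(0)^\dagger\dot CV$. Since $C(0)V=0$, it follows that
\[
Z(x)=V^\top C(x)V-V^\top\dot C\,C(0)^\dagger\dot CV+O(\|x\|^3).
\]
This implies \eqref{eq:Z}. For \eqref{eq:f}, take the inner product with $V^\top\Lambda V=\diag(\Lambda_1,0)$, and use $\cL(x)=f(0)+\frac12D^2\cL_0[x,x]+O(\|x\|^3)$.
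\end{proof}

Let $\cJ_\bullet$ be the convex cone of analytic functions near $0$ that agree with some element of $\cM_\bullet$ up to $O(\|x\|^3)$. It contains the PSD quadratic forms in $x$. Moreover,
\begin{equation}\label{eq:TZT}
\tr(T^\top ZT)\in\cJ_\bullet\quad\text{for every analytic matrix }T\text{ with }k\text{ rows},
\end{equation}
as one sees by replacing $WT$ with a Taylor polynomial in $\tr((WT)^\top C\,WT)$. In particular, $\ip{M}{Z_{11}}\in\cJ_\bullet$ for constant $M\succeq0$. The next lemma is where the formulations differ.

\begin{lemma}\label{lem:jet}
If $q\in\cK_\bullet$ and $\delta>0$, then $q(\cY(x))+\delta\tr Z_{11}+\delta\|x\|^2\in\cJ_\bullet$.
\end{lemma}

\begin{proof}
The claim is clear if $\bullet=\mat$ or $\beta=0$, so assume otherwise. By \eqref{eq:Z}, we have $q(\cY(x))=q(Z_{22})+O(\|x\|^3)$.

\underline{\textbf{A reduction for \eqref{ssv} and \eqref{sym}.}} Let $\fm=(x_1,\dots,x_n)$ and $\bar R:=R_\bullet/\fm^4R_\bullet$. Taylor expansion is a ring homomorphism from the analytic functions near $0$ to $\bar R$. We claim that a function whose image is SOS in $\bar R$ belongs to $\cJ_\bullet$.

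Let $g$ be its cubic Taylor polynomial. In $R_\bullet$ we have $g=\sigma+2\sum_ja_jb_jc_j$, where $\sigma$ is SOS, $a_j$ and $b_j$ are quadratic monomials in $x$, and $c_j\in\R[x,F]$. If $l\ge\deg c_j$ and $\mu$ is large, then $\mu(1+\|x\|^2+\|F\|^2)^l-c_j^2$ is SOS. Since $\|F\|^2=\tr C$ in $R_\bullet$, there is thus $\theta\in\R[x]$ such that every $\theta-c_j^2$ is SOS in $R_\bullet$. Therefore
\[
g+\sum_j(a_j^2+\theta b_j^2)=\sigma+\sum_j\big((a_j+b_jc_j)^2+b_j^2(\theta-c_j^2)\big)
\]
is SOS in $R_\bullet$. The left side is a polynomial in $x$ equal to $g+O(\|x\|^4)$, which proves the claim.

\underline{\textbf{The formulation \eqref{ssv}.}} Over $\bar R$, define
\[
G:=W_2^\top F,\qquad \Pi:=I-F^\top UC_1^{-1}U^\top F .
\]
From $FF^\top=C$ we obtain $GG^\top=Z_{22}$, $\Pi^2=\Pi=\Pi^\top$, $\tr\Pi=k$, and $G\Pi=G$. Hence the three forms \eqref{eq:gen}, evaluated at $Z_{22}$, equal
\[
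\ip{A}{Z_{22}}^2,\qquad\big\|G^\top AG-\tfrac1k\ip{A}{Z_{22}}\Pi\big\|^2,\qquad\|G^\top KG\|^2 .
\]
By Lemma~\ref{lem:gen}, $q(Z_{22})$ is SOS in $\bar R$, and so lies in $\cJ_\ssv$.

\underline{\textbf{The formulation \eqref{sym}.}} Choose a univariate polynomial $\pi$ such that $\pi-1$ has a zero of multiplicity at least four at $0$, and $\pi$ has such a zero at each nonzero eigenvalue of $C(0)$. The eigenvalues of $C(x)$ are locally Lipschitz in $x$, so $WW^\top=P=\pi(C)+O(\|x\|^4)$. Over $\bar R$ we thus have $WW^\top=\pi(F^2)$, which commutes with $F$. It follows that the symmetric matrix
\[
\tilde F:=W^\top FW=\begin{bmatrix}A&B\\ B^\top&G\end{bmatrix}
\]
satisfies $\tilde F^2=W^\top F^2W=Z$. In particular,
\[
Z_{22}=G^2+B^\top B,\qquad\tr Z_{11}=\|A\|^2+\|B\|^2,\qquad\tr Z=\|\tilde F\|^2 .
\]
Write $q(Y)=\ip{Y}{\mathcal QY}$ with $\mathcal Q$ self-adjoint on $\Sy^\beta$, and put $E:=\mathcal Q(2G^2+B^\top B)$. Then $q(Z_{22})=q(G^2)+\ip{B}{BE}$. For any constant $\mu$,
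\begin{align*}
q(Z_{22})+\delta\tr Z_{11}+\frac{\mu}{4\delta}\tr Z_{11}\,(\tr Z)^2
={}&q(G^2)+\delta\Big\|B+\frac{BE}{2\delta}\Big\|^2+\|A\|^2\Big(\delta+\frac{\mu}{4\delta}\|\tilde F\|^4\Big)\\
&+\frac{\|B\|^2\|E\|^2-\|BE\|^2}{4\delta}+\frac{\|B\|^2}{4\delta}\big(\mu\|\tilde F\|^4-\|E\|^2\big).
\end{align*}
The first term on the right is SOS by hypothesis, and the fourth by Lagrange's identity. The fifth is SOS for large $\mu$, since $\|E\|^2$ is a quartic form in $\tilde F$. So the left side lies in $\cJ_\sym$. Its last term is $O(\|x\|^3)$, and the claim follows.

\underline{\textbf{The formulation \eqref{pol}.}} Let $r:=d-k$ and $N:=N_{r+1}=C\,(e_r(C)I-N_r)$, where $e_r(C)$ is $e_r$ of the eigenvalues, $e_0:=1$, and $N_0:=0$. Since $C(0)$ is PSD of rank $r$, we have $\eta:=e_r(C(0))>0$, $N_r(0)V=0$, and $\tr N(0)=0$. Also $V^\top C(x)=V^\top DC_0[x]+O(\|x\|^2)$. Hence
\[
V_2^\top NV_2=\eta\,\cY(x)+O(\|x\|^2),\qquad\tr N=\ell(x)+O(\|x\|^2),
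\]
for a linear form $\ell$. For $\epsilon>0$, we have in $R_\pol$
\[
q(V_2^\top NV_2)+\epsilon(\tr N)^2=t_{r+1}^4\big(q(V_2^\top G_{r+1}G_{r+1}^\top V_2)+\epsilon\big).
\]
The last factor is positive on the unit sphere, so by Schm\"udgen's theorem it is SOS modulo $\|G_{r+1}\|^2-1$. Thus $q(\cY(x))+\epsilon\eta^{-2}\ell(x)^2\in\cJ_\pol$. Choose $\epsilon$ so that $\delta\|x\|^2-\epsilon\eta^{-2}\ell(x)^2$ is PSD, and add this form and $\delta\tr Z_{11}$.
\end{proof}

The last technical result assembles local certificates into a global one. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:glue}
Assume \eqref{arch}. Suppose that for each global minimizer $\bar x$ there is $g\in\cM_\bullet$ such that $f-f^\star-g$ has zero value, zero gradient, and positive definite Hessian at $\bar x$. Then $f-f^\star\in\cM_\bullet$.
\end{lemma}

\begin{theorem}\label{th:main}
Fix one of the four formulations.
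\begin{enumerate}
\item[(a)] Assume \eqref{arch}. Suppose that at each global minimizer there are a multiplier and a form $q\in\cK_\bullet$ with
\begin{equation}\label{eq:dom}
H[z]>q(\cY(z))\quad\text{for all nonzero }z\in\cD .
\end{equation}
Then $f-f^\star\in\cM_\bullet$, so the hierarchy terminates.
\item[(b)] Suppose that the hierarchy terminates. At any global minimizer where transversality holds, $H\circ\zeta\in\cK_\bullet$ for every linear map $\zeta:\Sy^\beta\to\cD$ such that $\cY\circ\zeta$ is the identity.
\item[(c)] Assume \eqref{arch}, and let transversality and 2SC hold at all global minimizers. The hierarchy terminates if $\bar q$ is interior to $\cK_\bullet$ at each of them, and only if $\bar q\in\cK_\bullet$ at each of them.
\end{enumerate}
\end{theorem}

\begin{proof}
We translate the minimizer under consideration to $0$.

\underline{\textbf{Part (a).}} By \eqref{eq:dom} and Finsler's lemma, the quadratic form
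\[
H_0[x]:=\tfrac12H[x]-\tfrac12q(\cY(x))+\kappa\|V^\top DC_0[x]V_1\|^2-\delta\|x\|^2
\]
is positive definite on $\R^n$ for some $\kappa>0$ and all small $\delta>0$. Fix such a $\delta$ with $\Lambda_1\succeq2\delta I$. Let $J:=V^\top V_1$, so that $Z_{11}=J^\top ZJ$. By \eqref{eq:Z} and \eqref{eq:f}, up to $O(\|x\|^3)$,
\[
f-f^\star-H_0=\Big(\tfrac12q(\cY(x))+\delta\tr Z_{11}+\delta\|x\|^2\Big)+\ip{\Lambda_1-2\delta I}{Z_{11}}+\Big(\delta\tr Z_{11}-\kappa\|ZJ\|^2\Big).
\]
The first term is in $\cJ_\bullet$ by Lemma~\ref{lem:jet}, and the second by \eqref{eq:TZT}. The third equals $\delta\tr(T^\top ZT)+O(\|x\|^3)$ for $T=J-\frac{\kappa}{2\delta}ZJ$, so it is in $\cJ_\bullet$ as well. Hence there is $g\in\cM_\bullet$ with $f-f^\star-g=H_0+O(\|x\|^3)$. Now apply Lemma~\ref{lem:glue}.

\underline{\textbf{Part (b).}} By transversality and \eqref{eq:Z}, the map $Z$ is a submersion at $0$, and $DZ_0[\zeta(Y)]=\diag(0,Y)$. The implicit function theorem gives an analytic map $x(Y)=\zeta(Y)+O(\|Y\|^2)$, defined for small $Y\in\Sy^\beta$, with $Z(x(Y))=\diag(0,Y)$. Along this map,
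\begin{equation}\label{eq:pull}
C=UC_1U^\top+W_2YW_2^\top,\qquad \psi(Y):=f(x(Y))-f^\star=\tfrac12H[\zeta(Y)]+O(\|Y\|^3).
\end{equation}
For $Y\succeq0$ the point $x(Y)$ is feasible, so $\psi(Y)\ge0$. This proves the claim for $\bullet=\pol$. In the other cases, we use that $f-f^\star+\epsilon$ has a certificate of a fixed degree $m$ for every $\epsilon>0$.

For $\bullet=\ssv$ and $\bullet=\sym$, respectively, \eqref{eq:pull} gives the analytic families of feasible points
\begin{align*}
x&=x(GG^\top),&F&=[\,UC_1^{1/2}\;\;W_2G\,],&&G\in\R^{\beta\times k},\\
x&=x(G^2),&F&=UC_1^{1/2}U^\top+W_2GW_2^\top,&&G\in\Sy^\beta,
\end{align*}
for $G$ in a small closed ball about $0$. Polynomials of degree at most $m$ restrict to a finite-dimensional space of analytic functions of $G$. Let the vector $b(G)$ list an $L^2$-orthonormal basis of this space. Then $\psi(GG^\top)+\epsilon=b^\top Q_\epsilon b$ with $Q_\epsilon\succeq0$. Integration over the ball shows that $\tr Q_\epsilon$ stays bounded as $\epsilon\to0$. Passing to a limit, we see that $\psi(GG^\top)$ is a sum of squares of analytic functions. It is $O(\|G\|^4)$, so each of these functions is $O(\|G\|^2)$. Its quartic term $\frac12H[\zeta(GG^\top)]$ is therefore the sum of the squares of their quadratic terms, as required.

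For $\bullet=\mat$, \eqref{eq:pull} gives $v^\top Cv=\|C_1^{1/2}U^\top v\|^2+(W_2^\top v)^\top Y(W_2^\top v)$. Hence on a small ball,
\[
\psi(Y)+\epsilon=\sum_ia_i(Y)^2+\sum_jb_j(Y)^\top Yb_j(Y),
\]
where the $a_i$ and the vectors $b_j$ lie in two fixed finite-dimensional spaces of analytic functions. Integrate over the part of the ball where $Y\succ0$. By analyticity, $\int a^2$ and $\int b^\top Yb$ are positive definite on these spaces. So the two Gram matrices again stay bounded, and the identity also holds with $\epsilon=0$. Its constant terms give $a_i(0)=0$. Its linear terms give $\sum_jb_j(0)b_j(0)^\top=0$, so $b_j(0)=0$. Its quadratic terms then show that $H\circ\zeta$ is a sum of squares of linear forms.

\underline{\textbf{Part (c).}} If $\bar q$ is interior, then $q:=\bar q-\epsilon\|Y\|^2\in\cK_\bullet$ for some $\epsilon>0$. Inequality \eqref{eq:dom} holds by \eqref{eq:red} when $\cY(z)\ne0$, and by 2SC when $\cY(z)=0$. So (a) applies. For the converse, apply (b) with $\zeta(Y)$ equal to the minimizer in \eqref{eq:red}.
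\end{proof}

\begin{remark}
In part (c), $\bar q$ is interior to $\cK_\mat$ exactly when $H$ is positive definite on all of $\cD$. This is the strong second-order sufficient condition of Sun \cite{Sun}. Apart from the boundary case, that condition thus characterizes termination of the standard matrix hierarchy.
\end{remark}

\subsection{Sharp bounds on the defect}

Combining Theorems~\ref{th:cones} and~\ref{th:main} gives the last column of the table in Section~\ref{sec:intro}.

\begin{theorem}\label{th:defect}
Suppose that each global minimizer of \eqref{nsdp} has a multiplier satisfying 2SC.
\begin{enumerate}
\item[(a)] If all the defects are at most $1$ and \eqref{arch} holds for $\cM_\mat$, the hierarchy of \eqref{nsdp} terminates.
\item[(b)] If all the defects are at most $2$, the hierarchies of \eqref{ssv} and \eqref{sym} terminate.
\item[(c)] The hierarchy of \eqref{pol} terminates, whatever the defects.
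\end{enumerate}
In the other direction, there are problems satisfying \eqref{arch} for $\cM_\mat$, with a unique minimizer of defect $\beta$ at which transversality and 2SC hold, of each of the following kinds:
\begin{enumerate}
\item[(d)] for each $\beta\ge2$, the hierarchy of \eqref{ssv} terminates and that of \eqref{nsdp} does not;
\item[(e)] for each $\beta\ge3$, the hierarchy of \eqref{sym} terminates and that of \eqref{ssv} does not;
\item[(f)] for each $\beta\ge3$, none of the hierarchies of \eqref{nsdp}, \eqref{ssv}, \eqref{sym} terminates.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{\textbf{Parts (a)--(c).}} Fix a minimizer, and write $Y_0$ for the orthogonal projection of $Y\in\Sy^\beta$ onto $\cY(\cD)$. By 2SC, $\bar q$ is positive at the nonzero PSD matrices of $\cY(\cD)$. The PSD matrices of norm one form a compact set, so $\bar q(Y_0)+\kappa\|Y-Y_0\|^2$ is positive at all of them when $\kappa$ is large. Subtracting a small positive multiple of $\|Y\|^2$ gives a form $q\in\cK_\pol$ that satisfies \eqref{eq:dom}. In each of the cases (a)--(c) we have $\cK_\bullet=\cK_\pol$ by Theorem~\ref{th:cones}, so Theorem~\ref{th:main}(a) applies.

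\underline{\textbf{Parts (d)--(f).}} For $q$ interior to $\cK_\pol$, consider
\begin{equation}\label{eq:model}
\min_{X\in\Sy^\beta}\ q(X)\quad\text{s.t.}\quad\diag\big(X,\,1-\|X\|^2\big)\succeq0 .
\end{equation}
Here \eqref{arch} holds, and the unique minimizer is $X=0$, with $\Lambda=0$ and $k=\beta$. Transversality and 2SC hold there, and $\bar q=2q$. Each cone in \eqref{eq:chain} is the closure of its interior. Whenever an inclusion is strict, we can therefore choose $q$ interior to the larger cone and outside the smaller one. Theorem~\ref{th:cones}, Theorem~\ref{th:main}(c), and \eqref{eq:order} now give the three claims.
\end{proof}

\begin{remark}
Each of (d)--(f) occurs for a nonempty open set of objectives $q$ in \eqref{eq:model}.
\end{remark}

\section{Conclusion}

Squared variables change which minima SOS methods can certify exactly, and the effect appears when strict complementarity fails by two or more. The symmetric slack is never weaker than the nonsymmetric one, and it can be strictly stronger from defect three on. This reverses their ranking by second-order points. With slacks in polar form, 2SC alone guarantees termination. Our results do not decide the case in which the reduced form lies on the boundary of the relevant cone, and they give no bound on the order at which termination occurs.

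\appendix

\section{Proof of Lemma~\ref{lem:glue}}\label{app}

We use the matrix Positivstellensatz of Scherer and Hol \cite{SH} in the following form. Let $\tilde C:=\diag(C,\rho-\|x\|^2)$. If a symmetric polynomial matrix is positive definite on $\{x:\tilde C(x)\succeq0\}$, then it equals $S^\top S+\sum_iT_i^\top\tilde CT_i$ for some polynomial matrices $S$ and $T_i$. With $\rho$ as in \eqref{arch}, this set is $\Omega$.

\begin{proof}
\underline{\textbf{Combining the local certificates.}} Elements of $\cM_\bullet$ are nonnegative on $\Omega$, so the hypothesis makes each global minimizer isolated. By compactness there are finitely many, say $p_1,\dots,p_l$, with corresponding $g_1,\dots,g_l\in\cM_\bullet$. Let $\fm_j\subset\R[x]$ be the ideal of $p_j$. Choose polynomials $\chi_j\in1+\fm_j^3$ that lie in $\fm_i^3$ for $i\ne j$, and put $g:=\sum_j\chi_j^2g_j\in\cM_\bullet$. Then $f-f^\star-g$ has zero value, zero gradient, and positive definite Hessian at every $p_j$.

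Let $\omega$ be a positive multiple of $\prod_j\|x-p_j\|^4$ with $\omega\le1$ on $\Omega$. For a positive integer $\nu$, set
\[
\phi:=f-f^\star-(1-\omega)^{2\nu}g .
\]
At each $p_j$, this polynomial agrees with $f-f^\star-g$ to second order. On $\Omega$ we have $\phi\ge f-f^\star-g$, and the right side is positive on punctured neighborhoods of the $p_j$ that do not depend on $\nu$. On the part of $\Omega$ outside these neighborhoods, $f-f^\star$ is bounded away from zero and $(1-\omega)^{2\nu}g\to0$ uniformly. Fix $\nu$ so large that $\phi>0$ on $\Omega\setminus\{p_1,\dots,p_l\}$. It suffices to prove that $\phi\in\cM_\bullet$.

\underline{\textbf{A positive definite Gram matrix for $\phi$.}} Let the entries of the vector $u$ generate the ideal $\mathcal I:=\bigcap_j\fm_j$. The $\fm_j$ are pairwise comaximal, so $\phi\in\bigcap_j\fm_j^2=\mathcal I^2$. Thus $\phi=u^\top Au$ for a symmetric polynomial matrix $A$. Let $w_1,w_2,\dots$ be finitely many generators of the module of polynomial vectors $w$ with $w^\top u=0$, and put $B:=\sum_iw_iw_i^\top$. Then $u^\top Bu=0$, and $\ker B(x)$ is orthogonal to $w(x)$ for every such $w$. We claim that $A(x)$ is positive definite on $\ker B(x)$ for each $x\in\Omega$.

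If $x$ is not a minimizer, then $u(x)\ne0$. The relations $u_iu_j-u_ju_i=0$ show that $\ker B(x)$ is spanned by $u(x)$, and $u(x)^\top A(x)u(x)=\phi(x)>0$.

Now let $x=p_j$, and let $c$ be a constant vector with $c^\top Du_{p_j}=0$. Then $c^\top u\in\fm_j^2\cap\mathcal I=\fm_j\mathcal I$. So $c^\top u=a^\top u$ for a polynomial vector $a$ with $a(p_j)=0$, and $w=c-a$ is a relation with $w(p_j)=c$. It follows that $\ker B(p_j)$ lies in the range of $Du_{p_j}$. On that range $A(p_j)$ is positive definite, because $Du_{p_j}^\top A(p_j)Du_{p_j}=\frac12\nabla^2\phi(p_j)\succ0$. This proves the claim.

By Finsler's lemma, the open sets $\{x: A(x)+\kappa B(x)\succ0\}$, which increase with $\kappa$, cover $\Omega$. By compactness, one of them contains $\Omega$. For that $\kappa$, the theorem of Scherer and Hol gives
\[
\phi=u^\top(A+\kappa B)u=\|Su\|^2+\sum_i(T_iu)^\top\tilde C\,(T_iu).
\]
The right side is an element of $\cM_\mat$ plus an SOS multiple of $\rho-\|x\|^2$. It belongs to $\cM_\bullet$ by \eqref{arch}.
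\end{proof}

\end{document}
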